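# Tight Bayes Regret for Linear Bandits with Shared Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the meta-learning model of Li, Liang and Xie, an agent faces $m$ linear bandit instances that are drawn from a Gaussian prior and share one sequence of contexts. They state a Bayes regret bound of order $m\sqrt{n\log n}$ under an eigenvalue assumption. This paper determines the worst-case Bayes regret of their model, with no eigenvalue assumption, up to universal constants. For $k\ge2$ arms, dimension $d\ge2$ and $n\ge d$ rounds per task, it is of order

$$m\sqrt{dn\sum_{1\le j\le \log_2\min\{k,\,2n/d\}}\min\Big\{d,\frac{\log_2k}{j}\Big\}}.$$

For $4\le k\le 2^d$ and $n\ge dk$, this is $m\sqrt{dn\log k\,\log\log k}$. The iterated logarithm is unavoidable even for an agent that knows the prior and all future contexts. Thompson Sampling with the correct prior attains the rate, which removes the factor $\sqrt{\log n}$ from its best known bound for fixed $k$. We also find the exact order when the arms form a polyhedron with a given number of inequalities.

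## I. Introduction

In a contextual bandit, an agent sees a vector for each of $k$ arms, pulls one arm and receives a noisy reward. In a linear bandit, the mean reward is the inner product of that vector with an unknown parameter in $\mathbb R^d$. Worst-case regret over $n$ rounds grows roughly like $\sqrt n$, and the accompanying logarithms depend on how the contexts may change.

For a single set of arms and bounded rewards, Russo and Van Roy [4] bounded the Bayes regret of Thompson Sampling (TS) by $O(\sqrt{dn\log k})$. For changing contexts and a Gaussian prior, the best bound we know is $O(\sqrt{dn\min\{d,\log k\}\log(1+n/d)})$, due to Neu et al. [5, Corollary 2]. Lower bounds of order $d\sqrt n$ hold for Gaussian priors on the sphere [6], [7]. Li, Wang and Zhou [8] proved a minimax lower bound of order $\sqrt{dn\log k\log(n/d)}$ for $k\le2^{d/2}$. Their adversary selects the contexts together with the parameter.

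In 2021, Kveton et al. [2] introduced Meta-TS, which learns an unknown prior from a sequence of tasks, and Basu et al. [3] gave a fully Bayesian variant, AdaTS. Li, Liang and Xie [1] proposed a further variant for linear contextual bandits, Meta-TSLB, and stated an $O((m+\log m)\sqrt{n\log n})$ bound. To simplify notation, they let all instances share their contexts. This convention has a mathematical consequence: the contexts may vary arbitrarily over time, but they cannot depend on the instance. The lower bound of [8] therefore does not apply.

In this paper, we find the best possible regret bound in this model. We construct contexts on which every algorithm pays the harmonic sum displayed in the abstract, and we prove a matching upper bound. We then treat the polyhedral arm sets considered in [1].

Several ideas come from earlier work. The lower bound uses contexts of geometrically growing length, as in [8], and the tradeoff between regret and information on a circle, as in [6]. The upper bound uses an information ratio in the spirit of [4], [5]. It sums over scales, as Gouverneur et al. [9] did for a fixed arm set, and it creates the scales by revealing the parameter through Gaussian noise, as in stochastic localization [10]. The new ingredients are the construction in Section III and the use of the monotonicity in Lemma 3.

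## II. Problem Statement

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\|x\|_B^2=x^TBx$. Logarithms without a base are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

The model is that of [1]. A vector $\mu_*$ is drawn from the meta-prior $Q=\mathcal N(\mu_Q,v^2\Sigma_Q)$. In each task $s\in[m]$, an instance $\mu_s$ is drawn independently from $P_*=\mathcal N(\mu_*,v^2\Sigma_*)$, where $\Sigma_*\succ0$. In round $t\in[n]$, the agent pulls an arm $A_{s,t}\in[k]$ and observes $b_{A_{s,t}}(t)^T\mu_s$ plus independent $\mathcal N(0,v^2)$ noise. The contexts $b_i(t)$ are deterministic, are the same in every task, and satisfy $\|b_i(t)\|\le1$. The Bayes regret is

$$R(m,n;P_*)=\sum_{s=1}^m\sum_{t=1}^n\mathbb E\Big[\max_{i\in[k]}b_i(t)^T\mu_s-b_{A_{s,t}}(t)^T\mu_s\ \Big|\ P_*\Big],$$

and $\bar R(m,n)$ is its average over $\mu_*\sim Q$.

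TS samples a parameter from its posterior and pulls the best arm for that sample, breaking ties by the lowest index. Let $\mathcal N(\mu_{Q,s},v^2\Sigma_{Q,s})$ be the posterior of $\mu_*$ before task $s$. The following algorithms run TS in task $s$ with different priors:

- OracleTS uses $P_*$.
- Meta-TSLB uses $\mathcal N(\mu_{Q,s},v^2\Sigma_*)$.
- AdaTS uses $\mathcal N(\mu_{Q,s},v^2(\Sigma_*+\Sigma_{Q,s}))$.

Throughout, $d\ge2$, $k\ge2$ and $n\ge d$. We set

$$\ell=\log_2k,\qquad J=\big\lfloor\log_2\min\{k,2n/d\}\big\rfloor,\qquad \Psi=\Psi(d,k,n)=\sum_{j=1}^J\min\{d,\ell/j\}.$$

## III. A Hard Sequence of Contexts

Group the first $2D$ coordinates into $D=\lfloor d/2\rfloor$ planes. Let $u(\phi)=(\cos\phi,\sin\phi)$ and $\delta_j=2\pi/2^j$. Let $\mathcal P_j$ be the regular polygon with the $2^j$ vertices $u(i\delta_j)$; for $j=1$ it is a segment. With $J'=\lceil J/7\rceil$ and $c_0=1/200$, define for $j\in[J']$

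$$g_j=\min\{D,\lfloor\ell/j\rfloor\},\qquad G=\sum_{i=1}^{J'}g_i,\qquad n_j=\Big\lfloor\frac{ng_j^2}{2DG}\Big\rfloor,\qquad r_j=\frac{c_04^j}{\sqrt{n_j}}.$$

The rounds are divided into phases $j=1,\dots,J'$. In phase $j$, split the planes into $\lceil D/g_j\rceil$ groups of size at most $g_j$. Each group in turn is *active* for $n_j$ rounds. The arms are all vectors that equal a vertex of $r_j\mathcal P_j$ in every active plane and vanish elsewhere. Arms are repeated if there are fewer than $k$, and all contexts are zero after the last phase.

**Lemma 1.** *The phases occupy at most $n$ rounds. Each round has at most $k$ distinct arms, all of norm at most $1/50$. Moreover, $D\sum_j\sqrt{n_j}\ge c\sqrt{dn\Psi}$.*

The idea is that $\mathcal P_j$ asks the agent for the $j$-th binary digit of the angle of the parameter in one plane. The contexts cannot depend on the earlier digits, so the polygon must cover all their values. It thus uses $j$ of the $\ell$ bits that index an arm, and only $\ell/j$ planes can be tested at once. This produces the harmonic sum in $\Psi$.

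## IV. Regret Bounds

We first state the lemmas, then the lower bound (Theorem 1) and the matching upper bound (Theorem 2). The proofs are in the Appendix.

### A. Key Lemmas

The lemmas concern one task with $v=1$, whose parameter we call $\theta$. For the contexts of Section III, the regret of a round is a sum of nonnegative terms, one for each active plane.

**Lemma 2.** *Use the contexts of Section III, and allow the agent to pull any point in the convex hull of the arms. Fix a plane, a number $\rho\in[1,2]$, and all coordinates of $\theta$ outside that plane. Let $\theta$ equal $\rho u(\phi)$ in the plane, with $\phi$ uniform. For every algorithm, the expected total regret in this plane is at least $\frac{c_0}3\sum_j\sqrt{n_j}$.*

For the upper bound, fix any $k$ vectors and let $A=A(\theta)$ be the lowest index of an optimal one. The level sets of $A$ are convex. For a Gaussian law $\pi=\mathcal N(\nu,B^{-1})$, define

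$$\Gamma(\pi)=\mathbb E_\pi\big\|\mathbb E_\pi[\theta\mid A]-\nu\big\|_B^2=d-\mathbb E_\pi\operatorname{tr}\big(B\operatorname{Cov}_\pi(\theta\mid A)\big).\tag{1}$$

The two expressions agree by the law of total covariance. Informally, $\Gamma$ counts the dimensions of the remaining uncertainty that the optimal arm would resolve.

**Lemma 3.** *Let $\theta\sim\pi$, let $b\in\mathbb R^d$, and let $y=b^T\theta+\eta$ with independent $\eta\sim\mathcal N(0,1)$. The posterior $\pi_y$ satisfies $\mathbb E\,\Gamma(\pi_y)\le\Gamma(\pi)$.*

Lemma 3 lets us discard the agent's adaptive observations and work with an isotropic one. Let $\theta\sim\mathcal N(\nu,I_d)$ and $Z\sim\mathcal N(0,I_d)$ be independent. For $a\ge0$, let $\gamma(a)$ be the expected value of $\Gamma$ at the posterior of $\theta$ given $\sqrt{e^a-1}\,\theta+Z$.

**Lemma 4.** *The function $\gamma$ is nonincreasing, and*

$$\gamma(0)\le\min\{d,2\log k\},\qquad\int_0^\infty\gamma(a)\,da\le2\log k,\qquad\gamma(a)\le3e^{-a/8}\ \text{ for }a\ge12\log k.$$

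Write $\gamma_t$ for the function defined by the contexts of round $t$. The next lemma splits the regret of TS into scales.

**Lemma 5.** *Let $\theta\sim\mathcal N(\nu,I_d)$, and run TS with this prior on deterministic contexts of squared norm at most $\kappa$. Let $0=a_0<a_1<\dots<a_L$. There are numbers $U_{t,i}\ge0$ such that the expected regret in round $t$ is at most $\sum_{i=0}^L\sqrt{\gamma_t(a_i)U_{t,i}}$, and*

$$\sum_{t=1}^nU_{t,i}\le(1+\kappa)d(a_{i+1}-a_i)\quad(i<L),\qquad\sum_{t=1}^nU_{t,L}\le\kappa ne^{-a_L}.$$

### B. Lower Bound for All Algorithms

**Theorem 1.** *Let $\Sigma_*=I_d$ and use the contexts of Section III. For every $\mu_*$ and every algorithm, even one that knows $P_*$ and the whole context sequence,*

$$R(m,n;P_*)\ \ge\ c\exp\Big(-\frac{3\|\mu_*\|^2}{dv^2}\Big)\,mv\sqrt{dn\Psi}.$$

The exponential factor is bounded below when the coordinates of $\mu_*$ are of order $v$. The theorem applies in particular to Meta-TS and Meta-TSLB.

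### C. Matching Upper Bound

**Theorem 2.** *For any deterministic contexts of norm at most one, TS with a correct prior $\mathcal N(\nu,v^2\Sigma)$ has $n$-round Bayes regret at most*

$$Cv\sqrt{(1+\lambda_{\max}(\Sigma))\,dn\Psi}.$$

*Consequently, $m$ times this quantity bounds $R(m,n;P_*)$ for OracleTS with $\Sigma=\Sigma_*$, and bounds $\bar R(m,n)$ for AdaTS with $\Sigma=\Sigma_*+\Sigma_Q$.*

When $Q=\mathcal N(0,v^2I_d)$, Jensen's inequality shows that the exponential factor in Theorem 1 has mean at least $e^{-3}$. This gives our main conclusion.

**Corollary 1.** *Let $\mu_Q=0$ and $\Sigma_Q=\Sigma_*=I_d$. For all $m\ge1$, $d,k\ge2$ and $n\ge d$,*

$$\sup_{\text{contexts}}\ \inf_{\text{algorithms}}\bar R(m,n)\ \asymp\ \sup_{\text{contexts}}\bar R_{\mathrm{AdaTS}}(m,n)\ \asymp\ mv\sqrt{dn\Psi}.$$

The table evaluates the rate per task and compares it with the bound of [5]. The factor $v$ is omitted.

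| Regime | Upper bound of [5] | Exact order |
|---|---|---|
| $k=2$ | $\sqrt{dn\log(2n/d)}$ | $\sqrt{dn}$ |
| $4\le k\le2^d$, $n\ge dk$ | $\sqrt{dn\log k\log(2n/d)}$ | $\sqrt{dn\log k\log\log k}$ |
| $k\ge2^d$, $n\ge dk$ | $d\sqrt{n\log(2n/d)}$ | $\sqrt{dn\log k\log d}$ |
| $k\ge(2n/d)^d$ | $d\sqrt{n\log(2n/d)}$ | $d\sqrt{n\log(2n/d)}$ |

For fixed $d$, the total regret is of order $m\sqrt{n\log\min\{k,n\}}$. The order $m\sqrt{n\log n}$ stated in [1] is therefore optimal for the model exactly when $k$ grows at least like a power of $n$.

Two limits of scope should be noted. First, [1] assumes that the least eigenvalue of the scaled posterior precision grows linearly in $t$ whichever arms are pulled. Our hard contexts do not satisfy this with a constant independent of $n$, so Theorem 1 concerns the model without that assumption. Second, Theorem 2 needs a correct prior. We do not claim it for Meta-TSLB itself, only for its widened form AdaTS.

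## V. Extended Versions of the Problem

### A. Polyhedral Arm Sets

Following [1, Section V-B], suppose that in round $t$ the agent selects a point of a deterministic nonempty polyhedron $\mathcal B(t)$ contained in the unit ball.

**Theorem 3.** *Let $f\ge8d$, and let each $\mathcal B(t)$ be defined by at most $f$ linear inequalities. Then Corollary 1 holds, with the suprema taken over such sequences and with $\Psi=\Psi(d,(f/d)^d,n)$.*

For example, $f=8d$ inequalities already force regret of order $mvd\sqrt{n\log d}$ over long horizons. For $f\ge\max\{8d,2n\}$, the order is $mvd\sqrt{n\log(2n/d)}$.

### B. Contexts That Depend on the History

By conditioning, Theorem 2 extends to contexts that are random or vary between tasks, provided they are independent of the parameters, the noise and the agent's randomness. Some such condition is needed, as a Bayesian version of the growing sequence in [8] shows.

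**Proposition 1.** *Let $d=k=2$ and $\Sigma_*=I_2$. For every $\mu_*$, there is a rule that selects contexts of norm at most one from the history of the current task, under which every algorithm has $R(m,n;P_*)=mv\sqrt{n\log n/\pi}$.*

## VI. Conclusion

Sharing the contexts across instances changes the order of the Bayes regret. Over long horizons, the factor $\sqrt{\log n}$ disappears, but an iterated logarithm of the number of arms remains, and no algorithm can avoid it. Whether the same rate holds for arbitrary priors is left open.

## References

[1] H. Li, D. Liang and Z. Xie, "Modified Meta-Thompson sampling for linear bandits and its Bayes regret analysis," arXiv:2409.06329, 2024.

[2] B. Kveton, M. Konobeev, M. Zaheer, C.-W. Hsu, M. Mladenov, C. Boutilier and C. Szepesvári, "Meta-Thompson sampling," ICML, 2021.

[3] S. Basu, B. Kveton, M. Zaheer and C. Szepesvári, "No regrets for learning the prior in bandits," NeurIPS, 2021.

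[4] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

[5] G. Neu, J. Olkhovskaya, M. Papini and L. Schwartz, "Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits," arXiv:2205.13924, 2022.

[6] P. Rusmevichientong and J. N. Tsitsiklis, "Linearly parameterized bandits," *Math. Oper. Res.*, vol. 35, 2010.

[7] Y. Zhu, J. C. Duchi and B. Van Roy, "Prior diffusiveness and regret in the linear-Gaussian bandit," arXiv:2601.02022, 2026.

[8] Y. Li, Y. Wang and Y. Zhou, "Nearly minimax-optimal regret for linearly parameterized bandits," COLT, 2019.

[9] A. Gouverneur, B. Rodríguez-Gálvez, T. J. Oechtering and M. Skoglund, "Chained information-theoretic bounds and tight regret rate for linear bandit problems," arXiv:2403.03361, 2024.

[10] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

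[11] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[12] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.

## Appendix

### A. Preliminary Facts

We use three published results and one elementary fact.

**(F1)** [11, Theorem 5.1] The law $\mathcal N(\nu,B^{-1})$, conditioned on a convex set of positive probability, has covariance at most $B^{-1}$.

**(F2)** [11, Theorem 4.1] Let $y$ have density $e^{-V}$ on $\mathbb R$, with $V\in C^2$ and $V''>0$. Then $\operatorname{Var}F(y)\le\mathbb E[F'(y)^2/V''(y)]$ for every $F\in C^1$ with finite variance.

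**(F3)** [12] Let $X$ be a random vector with finite second moment, and let $Y_\lambda=\sqrt\lambda X+Z$ with $Z$ independent standard Gaussian. Then
$$I(X;Y_\lambda)=\frac12\int_0^\lambda\mathbb E\|X-\mathbb E[X\mid Y_\tau]\|^2d\tau.$$

**(F4)** If $0\preceq M\preceq B^{-1}$, then $MBM\preceq M$. Indeed, $B^{1/2}MB^{1/2}$ has eigenvalues in $[0,1]$.

### B. Proof of Lemma 1

Since $J'\le\ell$, every $g_j$ is at least one. Phase $j$ lasts at most $(2D/g_j)n_j\le ng_j/G$ rounds, and these lengths sum to at most $n$. A round of phase $j$ has at most $2^{jg_j}\le k$ distinct arms.

The sequence $g_j$ is nonincreasing, and $g_{J'}\ge\min\{D,\ell/(2J')\}\ge g_1/(2J')$. Hence
$$G\le\big(1+2J'(J'-1)\big)g_{J'}\le8^{J'-1}g_j\quad\text{for all }j.$$
Also $n/(2D)\ge n/d\ge2^{J-1}\ge128^{J'-1}$. It follows that $n_j\ge16^{J'-1}g_j\ge1$. The squared norm of an arm is therefore at most $g_jr_j^2\le16c_0^2=50^{-2}$.

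Since $n_j\ge1$, rounding loses at most a factor two, so $n_j\ge ng_j^2/(4DG)$. Thus $D\sum_j\sqrt{n_j}\ge\frac12\sqrt{nDG}$. Finally, $D\ge d/3$ and $g_j\ge\frac13\min\{d,\ell/j\}$. The summands of $\Psi$ are nonincreasing and $J\le7J'$, so $G\ge\Psi/21$. ∎

### C. Proof of Lemma 2

Let $x_t\in\mathbb R^2$ be the component of the pulled vector in the fixed plane, and let $h_j(\phi)=\max_{x\in\mathcal P_j}x^Tu(\phi)$. If the plane is inactive, then $x_t=0$. If it is active in phase $j$, its regret is $\rho\Delta_t(\phi)$, where
$$\Delta_t(\phi)=r_jh_j(\phi)-x_t^Tu(\phi)\ge0.$$
Write $\mathbb E_\phi$ for expectation at angle $\phi$, and $\langle\cdot\rangle$ for the average over $\phi$. Let $\mathcal R_j$ be the sum of $\langle\mathbb E_\phi\Delta_t(\phi)\rangle$ over the $n_j$ active rounds of phase $j$. Put
$$T_j=n_jr_j4^{-j}=c_0\sqrt{n_j}.$$
Then $T_j$ is nonincreasing and $r_jT_j=c_0^24^j$. Let $\mathrm{KL}_j(\phi)$ be the divergence between the laws of the history through phase $j$ at angles $\phi$ and $\phi+\delta_j$.

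*Step 1: small divergence forces regret.* Write $\delta=\delta_j$. Suppose that $\phi$ is at distance $\beta\le\delta/4$ from a multiple of $\delta$, which holds for half of all angles. Then $h_j(\phi)=h_j(\phi+\delta)=\cos\beta$ and $h_j(\phi+\delta/2)=\cos(\delta/2-\beta)$. Since $u(\phi)+u(\phi+\delta)=2\cos(\delta/2)u(\phi+\delta/2)$, every $x_t\in r_j\mathcal P_j$ satisfies

$$\begin{aligned}\Delta_t(\phi)+\Delta_t(\phi+\delta)&\ge2r_j\big[\cos\beta-\cos(\delta/2)\cos(\delta/2-\beta)\big]\\&=2r_j\sin(\delta/2)\sin(\delta/2-\beta)\ \ge\ r_j\delta^2/\pi^2=4r_j4^{-j}.\end{aligned}$$

For these angles, $\mathbb E_\phi\Delta_t(\phi)+\mathbb E_{\phi+\delta}\Delta_t(\phi+\delta)\ge4r_j4^{-j}(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the two laws. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}_j/2}\le\frac14+\frac12\mathrm{KL}_j$. Averaging over $\phi$ and summing over the active rounds yields $2\mathcal R_j\ge4T_j(\frac12-\langle\mathrm{TV}\rangle)$, and so

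$$\mathcal R_j\ge T_j\big(\tfrac12-\langle\mathrm{KL}_j\rangle\big).\tag{2}$$

*Step 2: divergence requires regret.* Consider an active round of phase $i\le j$, and write $u=u(\phi)$ and $u^\perp=u(\phi+\pi/2)$. Since $\|x_t\|\le r_i$ and $h_i\ge\cos(\delta_i/2)\ge1-\delta_i^2/8$,

$$(x_t^Tu^\perp)^2\le r_i^2-(x_t^Tu)^2\le2r_i(r_i-x_t^Tu)\le2r_i\Delta_t(\phi)+r_i^2\delta_i^2/4.$$

Using $u(\phi+\delta_j)-u=\sin\delta_j\,u^\perp-(1-\cos\delta_j)u$ and $\delta_j\le\delta_i$, we get

$$\big(x_t^T(u(\phi+\delta_j)-u)\big)^2\le2\delta_j^2(x_t^Tu^\perp)^2+\delta_j^4r_i^2/2\le\delta_j^2\big(4r_i\Delta_t(\phi)+r_i^2\delta_i^2\big).$$

By the chain rule, $\mathrm{KL}_j(\phi)$ equals $\rho^2/2$ times the expected sum of the left side over all rounds through phase $j$. Since $\rho\le2$ and $\delta_i^2\le40\cdot4^{-i}$,

$$\langle\mathrm{KL}_j\rangle\le40\cdot4^{-j}\sum_{i\le j}r_i(8\mathcal R_i+80T_i)=\frac1{125}\sum_{i\le j}4^{i-j}\Big(\frac{\mathcal R_i}{T_i}+10\Big).\tag{3}$$

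*Step 3: summation.* Insert (3) into (2), use $T_j\le T_i$ for $i\le j$, and sum over $j$. This gives

$$\sum_j\mathcal R_j\ge\frac12\sum_jT_j-\frac4{375}\sum_i(\mathcal R_i+10T_i).$$

Hence $\sum_j\mathcal R_j\ge\frac13\sum_jT_j$. The lemma follows because $\rho\ge1$. ∎

### D. Proof of Theorem 1

Divide parameters and rewards by $v$, so that $v=1$. Given $P_*$, earlier tasks are independent of the current instance and act as internal randomness. It suffices to treat one task.

Let $\mu_{*,p}$ be the component of $\mu_*$ in plane $p$. On the annulus $1\le\|x\|\le2$, of area $3\pi$, the density of $\mathcal N(\mu_{*,p},I_2)$ is at least $(2\pi)^{-1}e^{-4-\|\mu_{*,p}\|^2}$. This law therefore dominates $\frac32e^{-4-\|\mu_{*,p}\|^2}$ times the uniform law on the annulus.

The coordinates of the instance are independent, and the regret in each plane is nonnegative. By Lemma 2 and Jensen's inequality, the regret of the task is at least

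$$\frac{c_0e^{-4}}2\sum_{p=1}^De^{-\|\mu_{*,p}\|^2}\sum_j\sqrt{n_j}\ \ge\ \frac{c_0e^{-4}}2\,e^{-\|\mu_*\|^2/D}\,D\sum_j\sqrt{n_j}.$$

Lemma 1 and $D\ge d/3$ complete the proof. ∎

### E. Proof of Lemma 3

We use only that the level sets of $A$ are convex. After an affine change of variables, we may take $\pi=\mathcal N(0,I_d)$. The posterior precision is then $B'=I_d+bb^T$.

Condition throughout on one value of $A$ of positive probability. Let $F(y)=\mathbb E[\theta\mid y]$ and $C_y=\operatorname{Cov}(\theta\mid y)$. By (1), it suffices to prove $\mathbb E\operatorname{tr}(B'C_y)\ge\operatorname{tr}\operatorname{Cov}(\theta)$. By the law of total covariance, this is equivalent to

$$\operatorname{tr}\operatorname{Cov}(F(y))\le\mathbb E[b^TC_yb].\tag{4}$$

Let $e^{-V}$ be the density of $y$. Differentiation under the integral gives
$$F'(y)=C_yb,\qquad V'(y)=y-b^TF(y),\qquad V''(y)=1-b^TC_yb.$$
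Given $y$, the law of $\theta$ is a Gaussian with precision $B'$ restricted to a convex set. So (F1) gives $C_y\preceq(B')^{-1}$, and in particular $V''\ge1/(1+\|b\|^2)>0$.

By (F4), $b^TC_yB'C_yb\le b^TC_yb$. Expanding $B'$ and rearranging,
$$\|F'(y)\|^2\le(b^TC_yb)\,V''(y).$$
Apply (F2) to each coordinate of $F$ and sum to obtain (4). ∎

### F. Proof of Lemma 4

Passing from $a$ to $a'>a$ is equivalent, by sufficiency, to making $d$ further observations along the coordinate vectors scaled by $\sqrt{e^{a'}-e^a}$. Hence Lemma 3 shows that $\gamma$ is nonincreasing.

Let $Z$ be standard Gaussian, let $E$ be an event of probability $p>0$, and put $z=\mathbb E[Z\mid E]$. Jensen's inequality gives $e^{\|z\|^2}\le\mathbb E[e^{z^TZ}\mid E]\le e^{\|z\|^2/2}/p$, so $\|z\|^2\le2\log(1/p)$. Writing $H$ for entropy, we conclude that

$$\Gamma(\pi)\le2H_\pi(A).\tag{5}$$

Together with (1), this proves the bound on $\gamma(0)$.

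Next let $\lambda=e^a-1$ and $Y=\sqrt\lambda\,\theta+Z$. The posterior precision is $(1+\lambda)I_d$, so

$$\frac{\gamma(a)}{1+\lambda}=\mathbb E\|\theta-\mathbb E[\theta\mid Y]\|^2-\mathbb E\|\theta-\mathbb E[\theta\mid Y,A]\|^2.$$

Apply (F3) to $\theta$ and to its conditional laws given $A$. Since $da=d\lambda/(1+\lambda)$,

$$\frac12\int_0^a\gamma=I(\theta;Y)-I(\theta;Y\mid A)=I(A;Y)\le\log k.$$

For the tail bound, guess $A(\theta)$ by $A(\theta+Z/\sqrt\lambda)$. An error requires $|z^T\theta|\le|z^TZ|/\sqrt\lambda$ for some nonzero difference $z$ of two contexts. The density of $z^T\theta/\|z\|$ is at most $(2\pi)^{-1/2}$, so each such event has probability at most $2/(\pi\sqrt\lambda)$. The error probability is thus at most $k^2/(\pi\sqrt\lambda)$.

Since $x\log(1/x)\le\min\{1-x,\sqrt x\}$, a law on $[k]$ with largest atom $1-p$ has entropy at most $p+\sqrt{kp}\le2\sqrt{kp}$. By (5) and Jensen's inequality,
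$$\gamma(a)\le2H(A\mid Y)\le4\pi^{-1/2}k^{3/2}\lambda^{-1/4}.$$
For $a\ge12\log k$, we have $\lambda\ge e^a/2$ and $k^{3/2}\le e^{a/8}$. The right side is then at most $3e^{-a/8}$. ∎

### G. Proof of Lemma 5

Let $x_t$ be the context pulled in round $t$, and let $B(t)=I_d+\sum_{\tau<t}x_\tau x_\tau^T$. Put $\lambda_i=e^{a_i}-1$. For the analysis only, introduce
$$Y_i=\sqrt{\lambda_i-\lambda_{i-1}}\,\theta+Z_i,\qquad i\in[L],$$
where the $Z_i$ are standard Gaussian and independent of everything else.

Fix $t$. Let $A$ be the optimal arm in round $t$ and $b^*$ its context. Let $\mathcal F_i$ be generated by $Y_1,\dots,Y_i$ and the history before round $t$. Given $\mathcal F_i$, the law of $\theta$ is
$$\pi_i=\mathcal N(\hat\theta_i,S_i),\qquad S_i=(B(t)+\lambda_iI_d)^{-1}.$$
Set $\hat\theta_{L+1}=\theta$, $S_{L+1}=0$, $M_i=S_i-S_{i+1}$ and $U_{t,i}=\mathbb E[x_t^TM_ix_t]$.

*Step 1: removing the history.* We claim that

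$$\mathbb E\,\Gamma(\pi_i)\le\gamma_t(a_i).\tag{6}$$

Reveal $Y_1,\dots,Y_i$ first. At this point the expected value of $\Gamma$ is $\gamma_t(a_i)$. Then reveal the rounds $\tau<t$ one at a time. Given what has been revealed, $x_\tau$ is independent of $\theta$, and its reward is an observation of the form in Lemma 3. The function $A(\theta)$ is the same at every step, because the contexts of round $t$ are deterministic. Repeated use of Lemma 3 proves (6).

*Step 2: splitting the regret.* Given $\mathcal F_0$, the vector $x_t$ is independent of $\theta$ and has the same law as $b^*$. The expected regret of the round is therefore

$$\mathbb E[b^{*T}(\theta-\hat\theta_0)]=\sum_{i=0}^L\mathbb E[b^{*T}(\hat\theta_{i+1}-\hat\theta_i)].$$

Given $\mathcal F_i$, the pair $(\theta,\hat\theta_{i+1})$ is jointly Gaussian with cross-covariance $M_i$. Thus
$$\mathbb E[\hat\theta_{i+1}-\hat\theta_i\mid\theta,\mathcal F_i]=M_iS_i^{-1}(\theta-\hat\theta_i).$$
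Since $b^*$ is a function of $A$, the $i$-th term of the sum equals

$$\mathbb E\big[b^{*T}M_iS_i^{-1}(\mathbb E[\theta\mid A,\mathcal F_i]-\hat\theta_i)\big]\le\sqrt{\mathbb E[b^{*T}M_iS_i^{-1}M_ib^*]\ \mathbb E\,\Gamma(\pi_i)},$$

where the inequality is Cauchy–Schwarz. By (F4), $M_iS_i^{-1}M_i\preceq M_i$. The matrix $M_i$ is $\mathcal F_0$-measurable, so $\mathbb E[b^{*T}M_ib^*]=U_{t,i}$. With (6), this proves the regret bound.

*Step 3: summing over rounds.* For $i<L$, let
$$\Phi_t=\log\det(B(t)+\lambda_{i+1}I_d)-\log\det(B(t)+\lambda_iI_d)\ge0.$$
Then $\Phi_1=d(a_{i+1}-a_i)$. By the matrix determinant lemma,

$$\Phi_t-\Phi_{t+1}=\log\frac{1+x_t^TS_ix_t}{1+x_t^TS_{i+1}x_t}\ge\frac{x_t^TM_ix_t}{1+\kappa}.$$

Summing over $t$ gives the bound for $i<L$. For $i=L$, use $M_L=S_L\preceq e^{-a_L}I_d$. ∎

### H. Proof of Theorem 2

Multiply the parameter by $v^{-1}\Sigma^{-1/2}$, the contexts by $\Sigma^{1/2}$ and the rewards by $v^{-1}$. We are then in the setting of Lemma 5 with $\kappa=\lambda_{\max}(\Sigma)$. Put

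$$K=\log k,\qquad N=\log(2n/d),\qquad\alpha=\max\{1,\min\{K/d,N\}\},\qquad a_i=2^{i-1}\alpha\quad(i\ge1).$$

Let $L$ be the least $i\ge1$ with $a_i\ge N$, and abbreviate $X=(1+\kappa)dn$.

The function $\psi(x)=\min\{d,\ell/\max\{x,1\}\}$ is nonincreasing and satisfies $\int_0^J\psi\le2\Psi$. Hence

$$\int_0^{17J}\psi\le34\Psi.\tag{7}$$

Also $\min\{N,12K\}\le12(J+1)\log2\le17J$, and so $\alpha\le17J$. We divide the scales of Lemma 5 into three classes.

*The scales $i=0$ and $i=L$.* For both, $\sum_tU_{t,i}\le(1+\kappa)d\alpha$. Let $q=\min\{d,2K\}$. By Lemma 4 and Cauchy–Schwarz, each scale contributes at most $\sqrt{q\alpha X}$ to the total regret.

We have $q\le2\psi(\alpha)$. This is clear if $\alpha=1$, and if $\alpha>1$ then $\alpha\le\ell/d$ and $\psi(\alpha)=d$. By (7), $q\alpha\le2\int_0^\alpha\psi\le68\Psi$.

*The scales in $\mathcal I=\{1\le i<L:a_i<12K\}$.* The intervals $(a_i/2,a_i]$ are disjoint, so Lemma 4 gives
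$$\sum_{i\in\mathcal I}a_i\gamma_t(a_i)\le2\int_0^\infty\gamma_t\le4K\quad\text{for every }t.$$
Since $a_{i+1}-a_i=a_i$, Cauchy–Schwarz over pairs $(t,i)$ yields

$$\sum_t\sum_{i\in\mathcal I}\sqrt{\gamma_t(a_i)U_{t,i}}\le\sqrt{4Kn}\,\Big(\sum_{i\in\mathcal I}\sum_t\frac{U_{t,i}}{a_i}\Big)^{1/2}\le\sqrt{4K|\mathcal I|X}.$$

If $\mathcal I$ is nonempty, then $\alpha<N$, so $\alpha=\max\{1,K/d\}$. Thus $a_i\psi(a_i)=\min\{da_i,\ell\}\ge K$ for $i\in\mathcal I$. These scales satisfy $a_i<\min\{N,12K\}\le17J$, so (7) gives
$$K|\mathcal I|\le\sum_{i\in\mathcal I}a_i\psi(a_i)\le2\int_0^{17J}\psi\le68\Psi.$$

*The remaining scales.* Here $a_i\ge12K$. By the tail bound of Lemma 4, they contribute at most $\sqrt X\sum_{i\ge1}\sqrt{3a_ie^{-a_i/8}}$. This is at most $C\sqrt X$, because $a_1\ge1$ and the $a_i$ double.

Since $\Psi\ge1$, the total is at most $C\sqrt{X\Psi}$, which proves the single-task bound.

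OracleTS uses the correct prior in each task. For AdaTS, the conditional law of $\mu_s$ given the earlier histories is exactly the prior it uses, and $\Sigma_{Q,s}\preceq\Sigma_Q$. Apply the single-task bound conditionally and sum over $s$. ∎

### I. Proof of Theorem 3

Changing $d$ and $\ell$ by bounded factors changes $J$ and each summand of $\Psi$ by bounded factors. The summands are nonincreasing, so $\Psi$ also changes by a bounded factor. A bounded polyhedron with $f$ inequalities has at most $\binom fd\le(ef/d)^d$ vertices, and TS pulls a vertex almost surely. Theorem 2 now gives the upper bound.

For the lower bound, we use a version of the folding construction of Ben-Tal and Nemirovski [13].

**Lemma 6.** *Let $j,w\ge1$ be integers and $h=\lceil j/w\rceil$. Then $\mathcal P_j$ is the coordinate projection of a bounded polyhedron with $2(h-1)$ extra variables and at most $3h2^w$ inequalities.*

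*Proof.* This is clear for $h=1$, so let $h\ge2$. Up to rotation and scaling, the polygon is $\{\chi\le1\}$, where $\chi(x)=\max_iu(i\delta_j)^Tx$. Call the vectors $u(i\delta_j)$ normals.

Let $W_0=\mathbb R^2$. For $l\in[h-1]$, let $W_l$ be the wedge between the angles $0$ and $\omega_l=\pi2^{-wl}$. The reflections in its sides generate a dihedral group $\mathcal G_l$ that permutes the normals. For $y,z\in W_l$ and $\sigma\in\mathcal G_l$, we have $(\sigma z)^Ty\le z^Ty$, because $z$ is a nearest point of its orbit to $y$. In particular, on $W_l$ the maximum defining $\chi$ is attained by a normal in $W_l$.

Put $y_0=x$ and impose the following constraints on $y_1,\dots,y_{h-1}\in\mathbb R^2$:

- $y_l\in W_l$;
- $u(i\omega_l)^Ty_{l-1}\le u((i\bmod2)\omega_l)^Ty_l$ for each direction $u(i\omega_l)\in W_{l-1}$;
- $z^Ty_{h-1}\le1$ for each normal $z\in W_{h-1}$.

Each $l$ contributes at most $2^{w+1}+2$ inequalities, and the last item contributes at most $2^w$. The total is at most $3h2^w$.

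If $\chi(x)\le1$, take $y_l$ to be the point of $W_l$ in the $\mathcal G_l$-orbit of $y_{l-1}$. The constraints hold, since $u(i\omega_l)$ lies in the orbit of $u((i\bmod2)\omega_l)$.

Conversely, suppose the constraints hold. The point $y_{l-1}$ lies in some copy $\sigma W_l\subset W_{l-1}$. The constraints for the two sides of this copy give $z^T\sigma^{-1}y_{l-1}\le z^Ty_l$ for $z=u(0)$ and $z=u(\omega_l)$, and hence for all $z\in W_l$. Therefore $\chi(y_{l-1})\le\chi(y_l)$. It follows that $\chi(y_0)\le\dots\le\chi(y_{h-1})\le1$, which also proves boundedness. ∎

Now let
$$D=\max\{1,\lfloor d/4\rfloor\},\qquad w=\lfloor\log_2(f/(4d))\rfloor\ge1,\qquad\ell=Dw.$$
Apply the construction of Section III in dimension $2D$ with $k=2^\ell$, and replace each active polygon by its lift from Lemma 6.

In phase $j$, this needs at most $2g_j(h-1)\le2\ell/w=2D$ extra coordinates. They are available when $d\ge4$. When $d<4$, we have $j\le\ell=w$ and none are needed. The lifts use at most $3g_jh2^w\le6D2^w\le3d2^w$ inequalities, and setting unused coordinates to zero takes at most $2d$ more. The total is at most $4d2^w\le f$.

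Scale the extra coordinates so that their joint norm is at most $\epsilon\le1/2$. The polyhedra then lie in the unit ball. The regret of a round differs from that of the projected action by at most $2\epsilon\|\mu_s\|$.

The proof of Lemma 2 applies unchanged to the projected actions, because the extra coordinates add the same mean reward under both angles. Thus the bound of Theorem 1 holds for the projected regret, with $\mu_*$ replaced by its first $2D$ coordinates. Averaging over $Q$ and choosing $\epsilon$ small enough gives
$$\bar R(m,n)\ge c\,mv\sqrt{Dn\,\Psi(2D,2^\ell,n)}.$$
Since $D\asymp d$ and $\ell\asymp d\log(f/d)$, the theorem follows. ∎

### J. Proof of Proposition 1

Let $v=1$ and $\epsilon^2=(\log n)/(2n)$. Before round $t$, the posterior of the current instance $\theta$ under $P_*$ is $\mathcal N(\hat\theta_t,B(t)^{-1})$. Choose $z_t\perp\hat\theta_t$ with $z_t^TB(t)^{-1}z_t=\epsilon^2$, and offer the contexts $\pm z_t$.

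Given the past, $z_t^T\theta\sim\mathcal N(0,\epsilon^2)$. Every choice of arm has expected regret $\epsilon\sqrt{2/\pi}$, for a total of $\sqrt{n\log n/\pi}$ per task.

It remains to check the norms. We have $B(t)\succeq I_2$ and $\det B(t)=(1+\epsilon^2)^{t-1}\le\sqrt n$. Hence $\|z_t\|^2\le\epsilon^2\lambda_{\max}(B(t))\le\epsilon^2\sqrt n\le1$. ∎
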